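\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}

\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vP}{\bm{P}}
\newcommand{\vR}{\bm{R}}
\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\vG}{\bm{\Gamma}}
\newcommand{\vT}{\bm{\Theta}}
\renewcommand{\hat}{\widehat}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large \bf
Gaussian approximation with optimal rates of nonparametric estimators
for arbitrary discrete-time semi-Markov chains
}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The nonparametric estimator of the transition probabilities of an arbitrary Markov renewal chain on a countable state space is coupled with independent Brownian bridges, at the Koml\'os--Major--Tusn\'ady rate and with absolute constants. No irreducibility, aperiodicity, recurrence or moment condition is needed, and the rates are shown to be optimal. The coupling yields asymptotic normality in the uniform and total variation norms, finite-sample confidence bands, and error bounds for plug-in estimators.
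\end{abstract}

\section{Introduction}

For Markov renewal processes in continuous time, the Gaussian limit of the empirical kernel goes back to Moore--Pyke \cite{MP} and Gill \cite{G}. Limnios \cite{L} gave a functional central limit theorem, and Bouzebda--Limnios \cite{BoL} gave one that is uniform over classes of functions on a general state space. For ordinary Markov chains, Derman \cite{De} treated countable state spaces, and null recurrent chains have been studied under regular variation of the return times; see H\"opfner--Jacod--Ladelli \cite{HJL} and Karlsen--Tj{\o}stheim \cite{KT}.

In discrete time, Barbu--Limnios \cite{BL} proved that each entry of the empirical kernel is asymptotically normal, and Ogata--Hern\'andez Ru\'{\i}z--Yano \cite{OHY} proved the joint convergence of all entries. Trevezas--Hamdaoui--Votsi \cite{THV} recently considered many independent trajectories of fixed length. These are limit theorems for a fixed kernel, without error bounds. The purpose of this paper is to replace the main theorem of \cite{OHY} by an inequality of optimal order which holds for every kernel and every observation time.

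Let $E$ be a finite or countably infinite set, $\bN=\{0,1,2,\ldots\}$ and $A=E\times\bN$. The elements of $A$ will be called \emph{letters}. A \emph{semi-Markov kernel} is a family $\vq=(q_i)_{i\in E}$ of probabilities on $A$ whose entries $q_{ij}(k):=q_i(j,k)$ vanish for $k=0$. The \emph{Markov renewal chain} $(J,S)$ started at $i_0\in E$ is given by $J_0=i_0$, $S_0=0$, $S_n=X_1+\cdots+X_n$ and
\begin{align}
\bP(J_{n+1}=j,\ X_{n+1}=k\mid J_0,S_0,\ldots,J_n,S_n)=q_{J_nj}(k).
\end{align}
For an observation time $M\in\bN$, put
\begin{align}
N(M)=\max\{n:S_n\le M\},\qquad N_i=\sum_{n=1}^{N(M)}1_{\{J_{n-1}=i\}}.
\end{align}
The estimator $\hat\vq=(\hat q_i)_{i\in E}$ is
\begin{align}
\hat q_i(F)=\frac1{N_i}\sum_{n=1}^{N(M)}1_{\{J_{n-1}=i,\ (J_n,X_n)\in F\}}\qquad(F\subset A),
\end{align}
with $\hat q_i=0$ when $N_i=0$.

Let $\tau_i=\inf\{n\ge1:J_n=i\}$, and let $\bP_i$ and $\bE_i$ refer to the initial state $i$. The hypotheses of \cite{BL,OHY} are the following.
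\begin{description}
\item[(A1)] $J$ is irreducible.
\item[(A2)] For each $i$, the support of $S_{\tau_i}$ under $\bP_i$ has greatest common divisor one.
\item[(A3)] For each $i$, the mean $\mu_{ii}:=\bE_iS_{\tau_i}$ is finite.
\end{description}

\begin{Thm}[Ogata--Hern\'andez Ru\'{\i}z--Yano {\cite[Theorem 1.3]{OHY}}]\label{thm:OHY}
If $E$ is finite and {\bf (A1)}--{\bf (A3)} hold, then $\sqrt M(\hat\vq-\vq)$ converges in distribution as $M\to\infty$, in the product topology of $\bR^{E\times A}$, to the centered Gaussian system with covariances
\begin{align}
V^{\vq}_{(i,a)(i',a')}=\mu_{ii}1_{\{i=i'\}}\,q_i(a)\bigl(1_{\{a=a'\}}-q_i(a')\bigr).\label{eq:Vq}
\end{align}
\end{Thm}

To measure errors uniformly, enumerate $E$ and order $A$ lexicographically. This is a well-ordering. The countable family $\cI$ of its intervals contains the singletons and the sets $\{j\}\times\{0,\ldots,k\}$ and $\{j\}\times\bN$. Thus the norm
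\[
\|f\|_{\cI}=\sup_{F\in\cI}|f(F)|
\]
controls the kernel, the cumulative kernel and the transition matrix of $J$ at the same time. We write $f(a)$ for $f(\{a\})$.

Let $p$ be a probability on $A$ and $B$ a standard Brownian bridge on $[0,1]$. Every interval is a difference $K_2\setminus K_1$ of initial intervals $K_1\subset K_2$, and we put
\[
G(K_2\setminus K_1)=B(p(K_2))-B(p(K_1)).
\]
We call $G$ a \emph{$p$-bridge}. It is centered Gaussian with $\bE\,G(F)G(F')=p(F\cap F')-p(F)p(F')$. Here is the main result.

\begin{Thm}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $E$, $\vq$, $i_0$ and $M$, an extension of the probability space carries independent processes $(G_i)_{i\in E}$, where $G_i$ is a $q_i$-bridge, such that the errors
\begin{align}
\Delta_i:=N_i(\hat q_i-q_i)-\sqrt{N_i}\,G_i\label{eq:Delta}
\end{align}
satisfy, for all $i\in E$, $a\in A$, $x\ge0$ and $m\ge1$,
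\begin{align}
\bP\bigl(|\Delta_i(a)|>Cx\bigr)&\le2e^{-x},\label{eq:m1}\\
\bP\bigl(\|\Delta_i\|_{\cI}>C\{\log(N_i+1)+x\}\bigr)&\le2e^{-x},\label{eq:m2}\\
\bE\bigl[N_i^{-1/2}|\Delta_i(a)|\ ;\ N_i\ge m\bigr]&\le C\min\bigl\{m^{-1/2},\,q_i(a)^{1/2}\bigr\}.\label{eq:m3}
\end{align}
\end{Thm}

In other words, $\sqrt{N_i}(\hat q_i-q_i)$ differs from $G_i$ by an amount of order $N_i^{-1/2}$ in each entry and of order $N_i^{-1/2}\log N_i$ uniformly. Summing \eqref{eq:m3} over $a$ bounds the difference in total variation. None of these three orders can be improved (Theorem \ref{thm:opt}). The coupling depends on $M$, and the bridges are not asserted to be independent of the numbers $N_i$.

Under {\bf (A1)} and {\bf (A3)} one has $N_i/M\to1/\mu_{ii}$, and the system $(\sqrt{\mu_{ii}}\,G_i(a))$ has covariances \eqref{eq:Vq}. Hence Theorem \ref{thm:main} contains Theorem \ref{thm:OHY}. It also covers infinite mean sojourn times, null recurrent and transient chains, and kernels and state spaces that change with $M$. The accuracy in row $i$ is governed by the observed number $N_i$ alone.

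For an independent sample of fixed size, \eqref{eq:m2} is the inequality of Koml\'os--Major--Tusn\'ady \cite{KMT}. Strong approximations under dependence include that of Merlev\`ede--Rio \cite{MR} for additive functionals of geometrically ergodic chains and that of Dedecker--Merlev\`ede--Rio \cite{DMR} for empirical processes of stationary sequences. They concern averages along the path and require a rate of mixing. Estimation bounds for transition matrices that do not involve mixing are studied in \cite{MA}. We know of no earlier Gaussian coupling of optimal order for the empirical kernel with constants free of the chain, even for ordinary finite Markov chains.

The difficulty is that $N_i$ depends on the data. Even when it has fluctuations of the usual order $M^{1/2}$, replacing it by its mean changes the normalized error by an amount of order $M^{-1/4}$, and in general $N_i$ does not concentrate at all. We avoid this replacement. First we show that the transition counts keep their exact law when the independent jumps out of each state are replaced by a sequence in which each term is merely independent of the \emph{unordered} past. Then we show that running the Koml\'os--Major--Tusn\'ady scheme with the \emph{same} bridge for all sample sizes produces such a sequence. Its empirical process stays close to that bridge at every sample size, and therefore at the random size $N_i$.

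Several ingredients are classical. The representation of a chain by stacks of jumps is found in Billingsley \cite{Bi}. Lemma \ref{lem:best} is the last-exit argument behind the BEST theorem \cite{AB}; see also Whittle \cite{W}. The error recursion in the Appendix follows the pattern of Bretagnolle--Massart \cite{BM} and Pollard \cite[Chapter 10]{P}, with Tusn\'ady's inequality replaced by a consequence of a theorem of Zubkov--Serov \cite{ZS}.

Section \ref{sec:main} contains the two steps just described and the proof of Theorem \ref{thm:main}. Section \ref{sec:norm} derives limit theorems and confidence bands, and Section \ref{sec:opt} gives the lower bounds. Section \ref{sec:plug} treats the matrix convolution inverse, the distribution matrix sequence and the reliability vector sequence. The error estimates used in Section \ref{sec:main} are proved in the Appendix.

\section{Approximation of the empirical transition probabilities}\label{sec:main}

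Attach to each $i\in E$ a \emph{stack}, that is, a sequence $Y^i=(Y^i_n)_{n\ge1}$ of letters. The stacks drive a walk from $J_0=i_0$: at its $l$-th departure from $i$, the walk takes $Y^i_l$ as its next value of $(J,X)$. If all the $Y^i_n$ are independent and $Y^i_n$ has law $q_i$, this walk is the Markov renewal chain. For any stacks, define the table of counts
\begin{align}
T_n(i,a)=\#\{1\le l\le n:J_{l-1}=i,\ (J_l,X_l)=a\}.
\end{align}
For a finitely supported table $t:E\times A\to\bN$, let
\[
t^+(v)=\sum_{a\in A}t(v,a),\qquad t^-(v)=\sum_{i\in E}\sum_{k\in\bN}t(i,(v,k))
\]
count the departures from $v$ and the arrivals at $v$. Every walk satisfies
\begin{align}
T_n^+-T_n^-=1_{\{i_0\}}-1_{\{J_n\}}.\label{eq:flow}
\end{align}

\begin{Lem}\label{lem:best}
Let $t$ be a table with total sum $n$ such that $t^+-t^-=1_{\{i_0\}}-1_{\{z\}}$ for some $z\in E$. Put $E_t=\{i\ne z:t^+(i)>0\}$, and for $i\in E_t$ let $\phi(i)$ be the $E$-component of $Y^i_{t^+(i)}$. Then $T_n=t$ if and only if both of the following hold:
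\begin{itemize}
\item[\rm(a)] for every $i$, the first $t^+(i)$ letters of $Y^i$ have counts $t(i,\cdot)$;
\item[\rm(b)] no nonempty subset of $E_t$ is mapped into itself by $\phi$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $T_n=t$. Then (a) is clear, and $J_n=z$ by \eqref{eq:flow}. In a nonempty subset of $E_t$, take the state $i$ whose last occurrence in $J_0,\ldots,J_n$ is the latest. That occurrence is before time $n$ and is followed by $\phi(i)$. So $\phi(i)$ lies outside the subset, which gives (b).

Conversely, assume (a) and (b). Let $n'$ be the first time at which $T^+_{n'}(J_{n'})=t^+(J_{n'})$. Up to that time the walk uses only letters listed in (a), so $n'\le n$ and $u:=t-T_{n'}\ge0$. With $v=J_{n'}$ we have $u^+(v)=0$ and, by \eqref{eq:flow},
\[
u^+-u^-=1_{\{v\}}-1_{\{z\}}.
\]
Evaluation at $v$ forces $v=z$. Hence $u^+=u^-$ and $u^+(z)=0$. If $u^+(i)>0$, then $i\in E_t$ and the letter $Y^i_{t^+(i)}$ is still unused, so that $u^+(\phi(i))=u^-(\phi(i))>0$. By (b), the set $\{i:u^+(i)>0\}$ is empty. Thus $u=0$ and $n'=n$.
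\end{proof}

For a random sequence $Y=(Y_n)_{n\ge1}$ of letters, write $L_n(F)=\#\{1\le l\le n:Y_l\in F\}$. We call $Y$ \emph{$p$-admissible} if, for every $n\ge0$, the letter $Y_{n+1}$ has law $p$ and is independent of the measure $L_n$. By induction on $n$, the pair $(L_n,Y_{n+1})$ then has the same law as for an i.i.d.\ sequence with law $p$. We do not require $Y_{n+1}$ to be independent of $(Y_1,\ldots,Y_n)$.

\begin{Lem}\label{lem:inv}
Let the stacks $Y^i$, $i\in E$, be independent of each other, and let each $Y^i$ be $q_i$-admissible. Then, for every $M$, the table $T_{N(M)}$ has the same law as for the Markov renewal chain.
\end{Lem}

\begin{proof}
Fix a table $t$ with total sum $n$ and a letter $a$, and consider the event
\begin{align}
\{T_n=t,\ (J_{n+1},X_{n+1})=a\}.\label{eq:event}
\end{align}
By \eqref{eq:flow}, it is empty unless $t$ is as in Lemma \ref{lem:best}. In that case it is described by (a), (b) and $Y^z_{t^+(z)+1}=a$. Its indicator is therefore a fixed function of the pairs
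\[
\bigl(L^i_{t^+(i)-1},\,Y^i_{t^+(i)}\bigr)\quad(i\in E_t)
\qquad\text{and}\qquad
\bigl(L^z_{t^+(z)},\,Y^z_{t^+(z)+1}\bigr).
\]
These pairs come from different stacks, so they are independent, and each has the same law as for an i.i.d.\ stack. Hence \eqref{eq:event} has the same probability as for the Markov renewal chain.

On $\{T_n=t\}$, the time $S_n$ equals $s:=\sum_{i,j,k}k\,t(i,(j,k))$. So $\{T_{N(M)}=t\}$ is the disjoint union of the events \eqref{eq:event} over the letters $a=(j,k)$ with $s\le M<s+k$, and the assertion follows.
\end{proof}

The next lemma exploits the freedom left by admissibility. For nondegenerate $p$ no i.i.d.\ sequence could satisfy it, by the law of the iterated logarithm.

\begin{Lem}\label{lem:one}
There is an absolute constant $C$ with the following property. For every probability $p$ on $A$ and every $p$-bridge $G$, there is a $p$-admissible sequence $Y$, measurable with respect to $G$, such that $D_n:=L_n-np-\sqrt n\,G$ satisfies, for all $a\in A$ and $x\ge0$,
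\begin{align}
\bP\Bigl(\sup_{n\ge0}|D_n(a)|>Cx\Bigr)&\le2e^{-x},\label{eq:d1}\\
\bP\bigl(\|D_n\|_{\cI}>C\{\log(n+1)+x\}\text{ for some }n\ge0\bigr)&\le2e^{-x},\label{eq:d2}\\
\bE\sup_{n\ge1}n^{-1/2}|D_n(a)|&\le C\,p(a)^{1/2}.\label{eq:d3}
\end{align}
\end{Lem}

\begin{proof}
Letters of mass zero contribute nothing to $p$ or $G$, so we delete them from $A$. If only one letter remains, the constant sequence gives $D_n=0$. Assume that at least two remain.

\emph{Step 1: a binary tree of intervals.}
The \emph{median} of a nonempty interval $I$ is the least $a\in I$ such that $p(\{b\in I:b\le a\})>p(I)/2$. The parts $I^-$ and $I^+$ of $I$ strictly below and strictly above $a$ both have mass at most $p(I)/2$.

The root of the tree is $A$, and we declare it \emph{principal}. Singletons are leaves. A principal node $I$ with at least two letters and median $a$ is split as follows. If $I^-$ and $I^+$ are both nonempty, the children of $I$ are $I^-$ and $\{a\}\cup I^+$, and the children of the latter are $\{a\}$ and $I^+$. Otherwise the children of $I$ are the two nonempty sets among $I^-$, $\{a\}$, $I^+$. The nonempty sets among $I^\pm$ are declared principal, and the procedure is repeated.

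Let $A=I_0\supset I_1\supset\cdots\supset I_d$ be a path in the tree and $l\le d$. Of any two consecutive internal nodes one is principal, so at least $(d-l-1)/2$ of $I_l,\ldots,I_{d-1}$ are principal. The mass is at least halved from one principal node to the next. Therefore
\begin{align}
p(I_d)/p(I_l)\le4\rho^{2(d-l)},\qquad\rho:=2^{-1/4}.\label{eq:decay}
\end{align}
In particular, every letter occurs as a leaf at a finite depth.

For an internal node $I$ with left child $I'$, put
\begin{align}
\theta_I=\frac{p(I')}{p(I)},\qquad
Z_I=\frac{G(I')-\theta_IG(I)}{\sqrt{p(I)\theta_I(1-\theta_I)}}.\label{eq:Z}
\end{align}
The functions $1_{I'}-\theta_I1_I$ have $p$-mean zero, are orthogonal in $L^2(p)$, and have squared norms $p(I)\theta_I(1-\theta_I)$. So the $Z_I$ are independent standard normal variables.

\emph{Step 2: a lattice path at each node.}
Let $\Phi$ be the standard normal distribution function and $\Lambda_m$ the binomial distribution function with parameters $m$ and $\theta\in(0,1)$. Define
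\begin{align}
\beta(m,\theta,z)=\min\{l\in\bN:\Lambda_m(l)\ge\Phi(z)\}.\label{eq:beta}
\end{align}
Fix an internal node $I$, take $\theta=\theta_I$, and put $b^I_m=\beta(m,\theta,Z_I)$. Then $b^I_0=0$, and $b^I_m$ has distribution function $\Lambda_m$. From $\Lambda_{m+1}(l)=(1-\theta)\Lambda_m(l)+\theta\Lambda_m(l-1)$ we get $\Lambda_m(l-1)\le\Lambda_{m+1}(l)\le\Lambda_m(l)$. Hence $b^I_{m+1}-b^I_m\in\{0,1\}$, and
\begin{align}
\bP(b^I_m=l,\ b^I_{m+1}=l+1)=\Lambda_m(l)-\Lambda_{m+1}(l)=\theta_I\,\bP(b^I_m=l).\label{eq:step}
\end{align}

\emph{Step 3: the sequence.}
Drop balls into the root one after another. The $m$-th ball that reaches an internal node $I$ goes to the left child if $b^I_m-b^I_{m-1}=1$, and to the right child otherwise. Let $L_n(I)$ be the number of balls among the first $n$ that reach $I$. Then
\begin{align}
L_n(A)=n,\qquad L_n(I')=\beta(L_n(I),\theta_I,Z_I).\label{eq:rec}
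\end{align}
Fix $n\ge0$, a letter $a$, and an integer $d$ not less than the depth of $\{a\}$. Prescribe possible values $c(I)$ of $L_n(I)$ at all nodes of depth at most $d$. By \eqref{eq:rec}, this event is the intersection of the events $\{b^I_{c(I)}=c(I')\}$ over the internal nodes of depth less than $d$. On it, ball $n+1$ ends in $\{a\}$ exactly when the increment $b^I_{c(I)+1}-b^I_{c(I)}$ points towards $a$ at every strict ancestor $I$ of $\{a\}$. By \eqref{eq:step} and the independence of the $Z_I$, the conditional probability of this is the product of the ratios $p(\text{child})/p(\text{parent})$ along the path to $\{a\}$, namely $p(a)$.

Since $d$ is arbitrary, the event that ball $n+1$ ends in $\{a\}$ has probability $p(a)$ and is independent of $(L_n(I))_I$. These probabilities add up to one, so almost surely every ball ends in a leaf. Let $\{Y_n\}$ be the leaf of ball $n$. Then $Y$ is $p$-admissible, and its counts on the nodes are the numbers $L_n(I)$.

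The bounds \eqref{eq:d1}--\eqref{eq:d3} are derived from \eqref{eq:decay}, \eqref{eq:Z} and \eqref{eq:rec} in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On an auxiliary space, take independent $q_i$-bridges $G_i$. Construct the stack $Y^i$ and the errors $D^i_n$ from $G_i$ by Lemma \ref{lem:one}, and run the walk driven by these stacks. By time $M$ it has used exactly the first $N_i$ letters of $Y^i$. So $N_i\hat q_i=L^i_{N_i}$, that is,
\[
\Delta_i=D^i_{N_i}.
\]
Thus \eqref{eq:m1} and \eqref{eq:m2} follow from \eqref{eq:d1} and \eqref{eq:d2}. On $\{N_i\ge m\}$, the variable $N_i^{-1/2}|\Delta_i(a)|$ is bounded both by $m^{-1/2}\sup_n|D^i_n(a)|$ and by $\sup_{n\ge1}n^{-1/2}|D^i_n(a)|$. Hence \eqref{eq:m3} follows from \eqref{eq:d1} and \eqref{eq:d3}, after doubling $C$.

It remains to return to the given chain. The numbers $N_i$ and the estimator $\hat\vq$ are functions of the discrete random variable $T_{N(M)}$, which by Lemma \ref{lem:inv} has the same law on both spaces. Given the chain, draw the bridges from their conditional law on the auxiliary space given the observed value of $T_{N(M)}$. Then $(T_{N(M)},(G_i)_{i\in E})$ has the same law on both spaces, and all the assertions carry over.
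\end{proof}

\section{Estimation in the uniform and total variation norms}\label{sec:norm}

We give $\ell^\infty(\cI)^E$ and $\ell^1(A)^E$ the products of the norm topologies. The random elements below have separable ranges, so no question of measurability arises. For independent samples, the criterion in (ii) is the Borisov--Durst theorem; see Dudley \cite{Du}.

\begin{Thm}\label{thm:clt}
Let $J$ be irreducible and recurrent, which for finite $E$ is just {\bf (A1)}, and let $M\to\infty$.
\begin{itemize}
\item[\rm(i)] The family $(\sqrt{N_i}(\hat q_i-q_i))_{i\in E}$ converges in distribution in $\ell^\infty(\cI)^E$ to a family $(G_i)_{i\in E}$ of independent $q_i$-bridges.
\item[\rm(ii)] The convergence holds in $\ell^1(A)^E$ if and only if $\sum_aq_i(a)^{1/2}<\infty$ for every $i$.
\item[\rm(iii)] Under {\bf (A3)}, both statements hold for $(\sqrt M(\hat q_i-q_i))_{i\in E}$, with limit $(\sqrt{\mu_{ii}}\,G_i)_{i\in E}$. If moreover $\bE_iS_{\tau_i}^2<\infty$, the coupling of Theorem \ref{thm:main} satisfies
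\[
\bigl\|\sqrt M(\hat q_i-q_i)-\sqrt{\mu_{ii}}\,G_i\bigr\|_{\cI}=O_{\bP}(M^{-1/2}\log M),
\]
and the error at each fixed letter is $O_{\bP}(M^{-1/2})$.
\end{itemize}
\end{Thm}

\begin{proof}
The sojourn times are finite, so $N(M)\to\infty$, and recurrence gives $N_i\to\infty$ almost surely. By \eqref{eq:m2}, $N_i^{-1/2}\|\Delta_i\|_{\cI}\to0$ in probability. As the law of $(G_i)_{i\in E}$ does not depend on $M$, (i) follows.

If $\sum_aq_i(a)^{1/2}<\infty$, then $\bE\sum_a|G_i(a)|<\infty$, and \eqref{eq:m3} gives
\[
\bP\bigl(\|\sqrt{N_i}(\hat q_i-q_i)-G_i\|_{\ell^1}>\eps\bigr)
\le\bP(N_i<m)+\frac C\eps\sum_a\min\{m^{-1/2},q_i(a)^{1/2}\}.
\]
The right side vanishes as $M\to\infty$ and then $m\to\infty$. Conversely, convergence in $\ell^1(A)$ implies $\sum_a|G_i(a)|<\infty$ almost surely. Writing the Brownian bridge in terms of a Brownian motion, we may represent $G_i(a)$ as $q_i(a)^{1/2}\zeta_a-q_i(a)\zeta$, where $\zeta$ and the $\zeta_a$ are standard normal and the $\zeta_a$ are independent of each other. So $\sum_aq_i(a)^{1/2}|\zeta_a|<\infty$ almost surely, and the three-series theorem yields $\sum_aq_i(a)^{1/2}<\infty$.

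For (iii), the times $S_n$ with $J_n=i$ form a delayed renewal process with mean spacing $\mu_{ii}$, and $N_i$ differs by at most one from the number of its points in $[0,M]$. Hence $N_i/M\to1/\mu_{ii}$ almost surely. If the spacing has finite variance, then $N_i=M/\mu_{ii}+O_{\bP}(\sqrt M)$. All the claims now follow from the identity
\[
\sqrt M(\hat q_i-q_i)-\sqrt{\mu_{ii}}\,G_i
=\frac{\sqrt M}{N_i}\Delta_i+\Bigl(\sqrt{M/N_i}-\sqrt{\mu_{ii}}\Bigr)G_i
\qquad\text{on }\{N_i\ge1\}.\qedhere
\]
\end{proof}

Inequalities of Dvoretzky--Kiefer--Wolfowitz type for the stationary law of a Markov chain were given by Kontorovich--Weiss \cite{KW} and Jerison \cite{J}. For the kernel, one holds without any hypothesis on the chain. Let $\kappa(x)=\bP(\max B-\min B\le x)$ denote Kuiper's distribution function.

\begin{Thm}\label{thm:band}
There is an absolute constant $c>0$ such that, for every $E$, $\vq$, $i_0$, $M$, $i$ and $x\ge0$,
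\begin{align}
\bP\bigl(\sqrt{N_i}\,\|\hat q_i-q_i\|_{\cI}>x\bigr)\le4e^{-cx^2}.\label{eq:dkw}
\end{align}
Moreover, let $E_0\subset E$ consist of $s\ge1$ states, let $0<\eps<1$, and let $C$ be as in Theorem \ref{thm:main}. With probability at least $\kappa(x)^s-\eps$,
\begin{align}
\|\hat q_i-q_i\|_{\cI}\le\frac x{\sqrt{N_i}}+\frac C{N_i}\log\frac{2s(N_i+1)}\eps
\quad\text{for all $i\in E_0$ with $N_i\ge1$}.\label{eq:band}
\end{align}
\end{Thm}

\begin{proof}
The norm $\|G_i\|_{\cI}$ is at most the range of the underlying Brownian bridge. By independence, $\max_{i\in E_0}\|G_i\|_{\cI}\le x$ with probability at least $\kappa(x)^s$. Using \eqref{eq:m2} for each $i\in E_0$, with $\log(2s/\eps)$ in place of $x$, we obtain \eqref{eq:band}.

By choosing $c$ small, it is enough to prove \eqref{eq:dkw} for $x\ge4C$. Since $\|\hat q_i-q_i\|_{\cI}\le1$, the event in \eqref{eq:dkw} forces $N_i>x^2$. If also $\|G_i\|_{\cI}\le x/2$, then $\log(N_i+1)\le\sqrt{N_i}$ gives
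\[
\|\Delta_i\|_{\cI}>\tfrac12x\sqrt{N_i}\ge C\log(N_i+1)+\tfrac14x^2.
\]
As $\bP(\|G_i\|_{\cI}>x/2)\le\bP(\max|B|>x/4)\le2e^{-x^2/8}$, the probability in \eqref{eq:dkw} is at most $2e^{-x^2/8}+2e^{-x^2/(4C)}$.
\end{proof}

\section{Optimality of the rates}\label{sec:opt}

For independent samples from a continuous law, the logarithm is known to be necessary \cite{KMT}. Part (i) below shows that it is also necessary for one fixed discrete kernel satisfying {\bf (A1)}--{\bf (A3)}. Part (ii) matches \eqref{eq:m3} at every letter, hence also in total variation, and shows that the error in \eqref{eq:m1} cannot be made to tend to zero.

\begin{Thm}\label{thm:opt}
Let $\Delta_i$ be defined by \eqref{eq:Delta} for an arbitrary coupling of the chain with a $q_i$-bridge $G_i$, which may depend on $M$.
\begin{itemize}
\item[\rm(i)] Let $E=\{1\}$ and $q_{11}(k)=k^{-3}-(k+1)^{-3}$ for $k\ge1$. Then
\[
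\bP\bigl(\|\Delta_1\|_{\cI}\ge\tfrac1{64}\log M\bigr)\to1\qquad(M\to\infty).
\]
\item[\rm(ii)] Let $(p_j)_{j\ge1}$ be any probability vector with entries at most $1/2$. Let $E=\bN$, $i_0=0$, $M=2m$ with $m\ge1$, and $q_{0j}(1)=p_j$, $q_{j0}(1)=1$ for $j\ge1$. Then $N_0=m$ and
\[
\bE\bigl[N_0^{-1/2}|\Delta_0(a)|\bigr]\ge\tfrac1{23}\min\{m^{-1/2},q_0(a)^{1/2}\}\qquad(a\in A).
\]
\end{itemize}
\end{Thm}

\begin{proof}
(i) Put $\delta=(\log M)/(128M)$, $k_0=\lceil(3/\delta)^{1/4}\rceil$ and $r=\lceil M^{1/5}\rceil$. The letters with $k\ge k_0$ have masses at most $3k^{-4}\le\delta$. Their total mass $k_0^{-3}$ is of order $\delta^{3/4}$, and so exceeds $2r\delta$ for large $M$. We can therefore form disjoint intervals $F_1,\ldots,F_r$ with $\delta\le q_1(F_l)\le2\delta$.

In law, $G_1(F_l)=q_1(F_l)^{1/2}\zeta_l-q_1(F_l)\zeta$ jointly in $l$, where $\zeta$ is standard normal and $\zeta_1,\ldots,\zeta_r$ are i.i.d.\ standard normal. We have $\min_l\zeta_l/\sqrt{2\log r}\to-1$ in probability, and $2\log r\sim\frac25\log M$. So, with probability tending to one, $G_1(F_l)\le-\frac12\sqrt{\delta\log M}$ for some $l$. The mean sojourn time is $\sum_{k\ge1}k^{-3}<2$, so also $M/2\le N_1\le M$ with probability tending to one. On these events, $\hat q_1(F_l)\ge0$ implies
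\[
\Delta_1(F_l)\ge-2M\delta+\tfrac12\sqrt{\tfrac12M\delta\log M}=\tfrac1{64}\log M.
\]

(ii) The chain is at $0$ exactly at even times, so $N_0=m$. We may assume $q_0(a)>0$. The variable $m\hat q_0(a)$ is an integer, whereas $\eta:=mq_0(a)+\sqrt m\,G_0(a)$ is normal with variance $\sigma^2\ge mq_0(a)/2$. The density $f$ of $\eta$ is unimodal, so $\sum_{l\in\mathbb Z}f(y+l)\le1+\max f\le1+1/\sigma$ for every $y$. For $\eps=\min\{1,\sigma\}/8$ it follows that
\[
\bP(|\Delta_0(a)|\le\eps)\le\bP(\operatorname{dist}(\eta,\mathbb Z)\le\eps)\le2\eps(1+1/\sigma)\le\tfrac12.
\]
Hence $\bE|\Delta_0(a)|\ge\min\{1,\sigma\}/16$, and it remains to note that $16\sqrt2<23$.
\end{proof}

\section{Estimation of the associated matrix and vector sequences}\label{sec:plug}

In this section $E$ is finite, $U$ is a nonempty proper subset of $E$, and $\vq$ is regarded as a sequence of $E\times E$ matrices. Let $(\bm A*\bm B)(k)=\sum_{l\le k}\bm A(l)\bm B(k-l)$, and let $\bm A^{(n)}$ be the $n$-th convolution power. We write $\bm A_{UU}$ for the restriction to $U\times U$, $\bm A_U$ for the vector of diagonal entries indexed by $U$, and $\bm I$ for the constant sequence of identity matrices. Put
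\[
(\cH\bm A)_{ij}(k)=1_{\{i=j\}}\sum_{j'\in E}\sum_{l\le k}A_{ij'}(l).
\]
The matrix convolution inverse, the distribution matrix sequence and the reliability vector sequence studied in \cite{BL,OHY} are
\begin{align}
\vpsi=\sum_{n\ge0}\vq^{(n)},\qquad
\vP=\vpsi*(\bm I-\cH\vq),\qquad
\vR=\vpsi^U*(\bm I-\cH\vq)_U,\label{eq:plug}
\end{align}
where $\vpsi^U=\sum_{n\ge0}(\vq_{UU})^{(n)}$. Their estimators are obtained by substituting $\hat\vq$ for $\vq$, and were shown in \cite{OHY} to be asymptotically normal under {\bf (A1)}--{\bf (A3)}.

Let $N_*=\min_iN_i$. On $\{N_*\ge1\}$, put $\Gamma_{ij}(k)=N_i^{-1/2}G_i(j,k)$, with the bridges of Theorem \ref{thm:main}, and
\begin{align}
\begin{split}
\vG^{\vpsi}&=\vpsi*\vG*\vpsi,\qquad
\vG^{\vP}=\vpsi*(\vG*\vP-\cH\vG),\\
\vG^{\vR}&=\vpsi^U*\bigl(\vG_{UU}*\vR-(\cH\vG)_U\bigr).
\end{split}\label{eq:lin}
\end{align}
These are the linearizations used in \cite{OHY}. Theorem \ref{thm:main} gives an error bound for them that is uniform over all kernels.

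\begin{Thm}\label{thm:plug}
Let $\vT$ be $\vpsi$, $\vP$ or $\vR$, and let $|\cdot|$ denote the largest absolute entry. For every $\vq$, $i_0$, $M$ and $k$,
\[
\bE\bigl[N_*\,|\hat\vT(k)-\vT(k)-\vG^{\vT}(k)|\ ;\ N_*\ge1\bigr]\le C_{|E|,k},
\]
where the constant depends only on $|E|$ and $k$. Under {\bf (A1)} alone, $\sqrt{N(M)}(\hat\vT-\vT)$ converges in distribution, in the product topology, to the Gaussian system given by \eqref{eq:lin} with each $N_i$ replaced by $\nu_i$, where $\nu$ is the invariant probability of $J$.
\end{Thm}

\begin{proof}
Since $\vq(0)=0$, each entry of $\vT(k)$ is a polynomial in the variables $q_{ij}(l)$, $1\le l\le k$. Its first and second derivatives on the unit cube are bounded in terms of $|E|$ and $k$. Differentiating $\vpsi=\vq^{(0)}+\vq*\vpsi$, the same equation for $\vpsi^U$, and \eqref{eq:plug} shows that $\vG^{\vT}$ is the derivative of $\vT$ at $\vq$ in the direction $\vG$. As $\hat q_i-q_i=N_i^{-1/2}G_i+N_i^{-1}\Delta_i$, Taylor's formula bounds the variable in the expectation by a constant depending on $|E|$ and $k$ times
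\[
\sum_{i,j\in E}\sum_{l\le k}|\Delta_i(j,l)|+\sum_{i\in E}N_i\|\hat q_i-q_i\|_{\cI}^2.
\]
By \eqref{eq:m1} and \eqref{eq:dkw}, the mean of each summand is bounded by an absolute constant. This proves the inequality. Under {\bf (A1)}, the ergodic theorem for $J$ gives $N_i/N(M)\to\nu_i>0$ almost surely, and the convergence follows from Slutsky's theorem.
\end{proof}

\appendix
\stepcounter{section}
\section*{Appendix: Computation of the coupling errors}

We complete the proof of Lemma \ref{lem:one}, keeping its notation. Here $C$ is an absolute constant whose value may change from line to line.

\subsection{The error for a binomial quantile}

\begin{Lem}\label{lem:quant}
Let $m\in\bN$, $0<\theta<1$, $z\in\bR$ and $\sigma=\sqrt{m\theta(1-\theta)}$. Then $\beta=\beta(m,\theta,z)$ of \eqref{eq:beta} satisfies
\[
|\beta-m\theta-\sigma z|\le1+z^2.
\]
\end{Lem}

\begin{proof}
The case $m=0$ is trivial. For $m\ge1$ and $x\in[0,m]$, put
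\[
h(x)=x\log\frac x{m\theta}+(m-x)\log\frac{m-x}{m(1-\theta)},\qquad
g(x)=\operatorname{sgn}(x-m\theta)\sqrt{2h(x)}.
\]
The function $g$ is continuous and strictly increasing. The theorem of Zubkov--Serov \cite{ZS}, which goes back to Alfers and Dinges, gives
\begin{align}
\Lambda_m(l-1)\le\Phi(g(l))\le\Lambda_m(l)\qquad(l=1,\ldots,m-1).\label{eq:ZS}
\end{align}
We have $h(m\theta)=h'(m\theta)=0$ and $h''=1/v$, where $v(x)=x(m-x)/m$. By Taylor's formula, for $x\ne m\theta$ there is an $x^*$ strictly between $m\theta$ and $x$ such that $x-m\theta=g(x)\sqrt{v(x^*)}$. Since $v(m\theta)=\sigma^2$ and $|v'|\le1$,
\[
\bigl|\sqrt{v(x^*)}-\sigma\bigr|\le\frac{|v(x^*)-\sigma^2|}{\sqrt{v(x^*)}}\le\frac{|x-m\theta|}{\sqrt{v(x^*)}}=|g(x)|.
\]
Therefore
\begin{align}
|x-m\theta-\sigma g(x)|\le g(x)^2\qquad(0\le x\le m).\label{eq:g}
\end{align}

We first show that $\beta-1\le m\theta+\sigma z+z^2$. If $\beta\le1$, this holds because the right side is at least $\sigma^2+\sigma z+z^2\ge0$. If $\beta\ge2$, then $\Phi(g(\beta-1))\le\Lambda_m(\beta-1)<\Phi(z)$ by \eqref{eq:ZS}. So either $z=g(x)$ for some $x\in(\beta-1,m]$, or $z>g(m)>0$. In the first case apply \eqref{eq:g} at $x$. In the second, apply it at $m$ and use that $\sigma y+y^2$ increases for $y>0$.

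Next we show that $\beta+1\ge m\theta+\sigma z-z^2$. If $\beta\ge m-1$, this holds because $m-m\theta\ge\sigma^2\ge\sigma z-z^2$. Otherwise $\Phi(z)\le\Lambda_m(\beta)\le\Phi(g(\beta+1))$. So either $z=g(x)$ for some $x\in[0,\beta+1]$, or $z<g(0)<0$. In the first case apply \eqref{eq:g} at $x$. In the second, apply it at $0$ and use that $\sigma y-y^2$ increases for $y<0$.
\end{proof}

\subsection{The error for a node}

Fix $n$ and a path $A=I_0\supset\cdots\supset I_d$. Put $\lambda_l=p(I_{l+1})/p(I_l)$. Let $Z_l=Z_{I_l}$ if $I_{l+1}$ is a left child, and $Z_l=-Z_{I_l}$ otherwise. By \eqref{eq:Z}, \eqref{eq:rec} and Lemma \ref{lem:quant},
\begin{gather}
G(I_{l+1})=\lambda_lG(I_l)+\sqrt{p(I_l)\lambda_l(1-\lambda_l)}\,Z_l,\label{eq:Grec}\\
\Bigl|L_n(I_{l+1})-\lambda_lL_n(I_l)-\sqrt{L_n(I_l)\lambda_l(1-\lambda_l)}\,Z_l\Bigr|\le1+Z_l^2.\label{eq:Lrec}
\end{gather}
Let $\delta$ and $s$ be the absolute difference and the sum of $\sqrt{L_n(I_{l+1})}$ and $\sqrt{\lambda_lL_n(I_l)}$. Then \eqref{eq:Lrec} gives $\delta s\le s|Z_l|+1+Z_l^2$. Since $s\ge\delta$, we get $\delta(\delta-|Z_l|)\le1+Z_l^2$, and so $\delta\le1+2|Z_l|$. Put $r_l=|\sqrt{L_n(I_l)}-\sqrt{np(I_l)}|$. The bound on $\delta$, and the comparison of \eqref{eq:Lrec} with \eqref{eq:Grec}, give respectively
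\begin{align}
r_{l+1}&\le\sqrt{\lambda_l}\,r_l+1+2|Z_l|,\label{eq:r}\\
|D_n(I_{l+1})|&\le\lambda_l|D_n(I_l)|+1+Z_l^2+\tfrac12r_l|Z_l|,\label{eq:D}
\end{align}
with $r_0=0$ and $D_n(I_0)=0$. Define
\[
W_l=\sum_{h<l}\rho^{l-h}(1+Z_h^2),\qquad\text{so that}\qquad W_{l+1}=\rho(W_l+1+Z_l^2).
\]
Iterating \eqref{eq:r} and using \eqref{eq:decay}, we find $r_l\le2\sum_{h<l}\rho^{l-h-1}(1+2|Z_h|)$. By the Cauchy--Schwarz inequality, $r_l^2\le CW_l$. Hence $1+Z_l^2+\frac12r_l|Z_l|\le CW_{l+1}$. Iterating \eqref{eq:D}, and using \eqref{eq:decay} and $\rho^{d-l}W_l\le W_d$, we obtain
\begin{align}
|D_n(I_d)|\le C\sum_{l=1}^d\rho^{2(d-l)}W_l\le CW_d.\label{eq:node}
\end{align}
The right side does not depend on $n$. Since $\sum_{l\ge1}\rho^l<6$, Jensen's inequality gives, with $\zeta$ standard normal,
\begin{align}
\bE e^{W_d/24}\le\bE e^{(1+\zeta^2)/4}=\sqrt2\,e^{1/4}<2.\label{eq:mgf}
\end{align}
Taking $I_d=\{a\}$ and applying Markov's inequality proves \eqref{eq:d1}.

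\subsection{The error for an interval}

For a node $I$, let $\Sigma(I)$ be the sum of $1+Z_{\tilde I}^2$ over its strict ancestors $\tilde I$. With $B$ the Brownian bridge that defines $G$, put
\[
\Xi=\sup_I\{\Sigma(I)-12\operatorname{depth}(I)\}\ge0,\qquad
H=\sup_{s\ne t}\frac{|B(s)-B(t)|}{|s-t|^{1/4}}.
\]
There are at most $2^d$ nodes of depth $d$, so \eqref{eq:mgf} and independence give $\bE e^{\Xi/4}\le\sum_{d\ge0}(4e^{-3})^d<2$. The law of $H$ does not depend on $p$, and $H$ has exponential moments by Fernique's theorem. Consequently
\begin{align}
\bE e^{(\Xi+H)/C}\le2.\label{eq:XiH}
\end{align}

Let $n\ge1$ and $d=\lceil4\log_2(2n)\rceil$. By \eqref{eq:decay}, nodes of depth $d$ have mass at most $n^{-2}$. Let $K\ne\emptyset,A$ be an initial interval. The nodes that meet both $K$ and its complement form a finite or infinite path $I_0\supset I_1\supset\cdots$ of internal nodes. Let $d'\le d$ be the number of them with depth less than $d$. Then $K$ is the disjoint union of the left children of some of $I_0,\ldots,I_{d'-1}$ and, if the path reaches depth $d$, of $K\cap I_d$. By \eqref{eq:node}, the left children contribute to $|D_n(K)|$ at most
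\[
C\sum_{l=1}^{d'}W_l\le C\sum_{l<d'}(1+Z_l^2)\le C(d+\Xi).
\]
Every interval $F\subset I_d$ satisfies $np(F)\le1$ and $\sqrt n\,|G(F)|\le H$. So the remaining piece, when present, obeys
\[
|D_n(K\cap I_d)|\le L_n(I_d)+1+H\le|D_n(I_d)|+2+2H\le C(d+\Xi+H).
\]
Each interval is a difference of two initial ones, and $D_n$ vanishes on $\emptyset$ and on $A$. We conclude that
\[
\|D_n\|_{\cI}\le C\{\log(n+1)+\Xi+H\}\qquad\text{for all }n\ge1.
\]
Since $D_0=0$, this and \eqref{eq:XiH} prove \eqref{eq:d2}.

\subsection{The error for a rare letter}

For $n\ge1/p(a)$ we have $n^{-1/2}|D_n(a)|\le p(a)^{1/2}\sup_l|D_l(a)|$, and the mean of the right side is at most $Cp(a)^{1/2}$ by \eqref{eq:d1}. For $1\le n<1/p(a)$,
\[
n^{-1/2}|D_n(a)|\le\sum_{1\le l<1/p(a)}l^{-1/2}1_{\{Y_l=a\}}+p(a)^{1/2}+|G(a)|.
\]
The right side does not depend on $n$, and its mean is at most $4p(a)^{1/2}$ because each $Y_l$ has law $p$. This proves \eqref{eq:d3}, and with it Lemma \ref{lem:one}.

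\begin{thebibliography}{99}

\bibitem{AB} T.~van Aardenne-Ehrenfest and N.~G.~de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin}, 28:203--217, 1951.

\bibitem{BL} V.~S.~Barbu and N.~Limnios. \emph{Semi-Markov chains and hidden semi-Markov models toward applications}. Lecture Notes in Statistics 191, Springer, 2008.

\bibitem{Bi} P.~Billingsley. Statistical methods in Markov chains. \emph{Ann. Math. Statist.}, 32:12--40, 1961.

\bibitem{BoL} S.~Bouzebda and N.~Limnios. The uniform CLT for empirical estimator of a general state space semi-Markov kernel indexed by functions. \emph{Theory Probab. Math. Statist.}, 96:15--26, 2018.

\bibitem{BM} J.~Bretagnolle and P.~Massart. Hungarian constructions from the nonasymptotic viewpoint. \emph{Ann. Probab.}, 17:239--256, 1989.

\bibitem{DMR} J.~Dedecker, F.~Merlev\`ede and E.~Rio. Strong approximation results for the empirical process of stationary sequences. \emph{Ann. Probab.}, 41:3658--3696, 2013.

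\bibitem{De} C.~Derman. Some asymptotic distribution theory for Markov chains with a denumerable number of states. \emph{Biometrika}, 43:285--294, 1956.

\bibitem{Du} R.~M.~Dudley. \emph{Uniform central limit theorems}. Cambridge University Press, 1999.

\bibitem{G} R.~D.~Gill. Nonparametric estimation based on censored observations of a Markov renewal process. \emph{Z. Wahrsch. Verw. Gebiete}, 53:97--116, 1980.

\bibitem{HJL} R.~H\"opfner, J.~Jacod and L.~Ladelli. Local asymptotic normality and mixed normality for Markov statistical models. \emph{Probab. Theory Related Fields}, 86:105--129, 1990.

\bibitem{J} D.~C.~Jerison. A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866, 2026.

\bibitem{KT} H.~A.~Karlsen and D.~Tj{\o}stheim. Nonparametric estimation in null recurrent time series. \emph{Ann. Statist.}, 29:372--416, 2001.

\bibitem{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady. An approximation of partial sums of independent RV's and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975.

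\bibitem{KW} A.~Kontorovich and R.~Weiss. Uniform Chernoff and Dvoretzky--Kiefer--Wolfowitz-type inequalities for Markov chains and related processes. arXiv:1207.4678, 2012.

\bibitem{L} N.~Limnios. A functional central limit theorem for the empirical estimator of a semi-Markov kernel. \emph{J. Nonparametr. Stat.}, 16:13--18, 2004.

\bibitem{MR} F.~Merlev\`ede and E.~Rio. Strong approximation for additive functionals of geometrically ergodic Markov chains. \emph{Electron. J. Probab.}, 20, 2015.

\bibitem{MA} \emph{Mixing-agnostic estimation of Markov chains}. Preprint, arXiv:2612.27428, 2026.

\bibitem{MP} E.~H.~Moore and R.~Pyke. Estimation of the transition distributions of a Markov renewal process. \emph{Ann. Inst. Statist. Math.}, 20:411--424, 1968.

\bibitem{OHY} H.~Ogata, L.~I.~Hern\'andez Ru\'{\i}z and K.~Yano. Asymptotic normality in multi-dimension of nonparametric estimators for discrete-time semi-Markov chains. arXiv:2304.03924, 2023.

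\bibitem{P} D.~Pollard. \emph{A user's guide to measure theoretic probability}. Cambridge University Press, 2002.

\bibitem{THV} S.~Trevezas, M.~Hamdaoui and I.~Votsi. Reliability inference for semi-Markov models based on multiple trajectories. arXiv:2609.19058, 2026.

\bibitem{W} P.~Whittle. Some distribution and moment formulae for the Markov chain. \emph{J. Roy. Statist. Soc. Ser. B}, 17:235--242, 1955.

\bibitem{ZS} A.~M.~Zubkov and A.~A.~Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.}, 57:539--544, 2013. Also arXiv:1207.3838.

\end{thebibliography}

\end{document}
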